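# Service Placement with Tight Loss Guarantees in Planar Edge Computing Systems with Spare Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—Mobile edge computing systems keep spare capacity so that nearly every request can be served on time. We determine how much is needed when services are indivisible and the network is planar, excludes a fixed minor, or is the Euclidean plane. Sizes, capacities, processing times and deadlines may all be heterogeneous. Suppose that a service occupies at most a fraction $\beta\le1/4$ of a node. As the benchmark, take the best fractional placement that uses a fraction $1/\lambda$ of every node, where $\lambda$ exceeds a large constant. We give a deterministic polynomial-time algorithm that respects all capacities and loses at most a fraction $e^{-\lambda/(20\beta)}$ of this benchmark. With $m$ nodes, it loses nothing when $\lambda/\beta\ge20\ln m$. The exponent and the threshold are optimal up to constant factors, both on trees and in the plane. In unrestricted networks the loss can be $16^{-\lambda}$ however small $\beta$ is. For services of any size on the networks above, it follows that enlarging capacities by a factor $O(\sqrt{\log m})$ yields at least the original optimal reward. This factor is tight against the fractional benchmark.

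## I. Introduction

Vehicle control, industrial monitoring and interactive video all need answers within a deadline. Mobile edge computing (MEC) meets such deadlines by running services on nodes close to the users. Each node holds only a few services, so the operator must decide where each one goes. This is the *service placement* problem. Its difficulty comes from heterogeneity: services differ in size, nodes differ in capacity, and one service runs at different speeds on different hardware.

Pasteris, Wang, Herbster and He [1] formulated this problem with indivisible services and strict capacities. They round a linear program (LP) by dividing nodes into slots. Their approximation ratio is at least $(1-e^{-1})/4$, and it tends to $1-e^{-1}$ as the ratio $\beta$ of service size to node capacity tends to zero. The separable assignment framework [2] gives essentially $1-e^{-1}$ for all sizes. These guarantees allow over a third of the reward to be lost. In simulations, [1] comes much closer to the optimum by repeating the allocation on the unserved users and the unused capacity, but no improved bound is proved for the repetition.

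We ask how many users can be served with spare capacity, and when all of them can. Suppose that the demand would fit into a fraction $1/\lambda$ of every node if services could be split like data files. Existing techniques give two bounds:

- Slot rounding keeps every node feasible and misses a user with probability $e^{-\Omega(\lambda)}$.
- On planar networks, quasi-uniform sampling [5]–[7], applied independently to each service, serves every user and overloads a node with probability $(O(1)/\lambda)^{1/\beta}$.

We show that the correct exponent on planar networks is the *product* $\lambda/\beta$.

The difficulty is that missed users can be repaired only at nearby nodes, and their repairs may all fall on one node. We assign each user a repair node before the slots are filled. Because a slot holds one service, the repair requests of different services are negatively correlated. An overflow then requires $\Omega(1/\beta)$ simultaneous events, each of probability $e^{-\Omega(\lambda)}$.

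Our contributions are the following. The algorithmic results hold for networks that exclude a fixed minor and for the Euclidean plane.

1) For $\beta\le1/4$ and $\lambda$ above a constant, we give a deterministic algorithm that respects all capacities. It earns at least $1-e^{-\lambda/(20\beta)}$ times the fractional optimum for capacities divided by $\lambda$. It earns all of that value if $\lambda/\beta\ge20\ln m$ (Theorem 7).

2) For arbitrary sizes, we obtain at least the optimal reward with capacities enlarged by a factor $O(\sqrt{\log m})$ (Theorem 8). The second technique above needs a factor $O(\log m/\log\log m)$.

3) Against the fractional benchmark, we prove lower bounds that match the exponent, the threshold and the factor up to constants, on trees and in the plane (Theorem 9). In unrestricted networks, small services do not improve the exponent (Theorem 10).

4) We show that the threshold is also computational. A constant factor below it, deciding whether everyone can be served is NP-complete on trees (Theorem 11). If each service has its own tree network, no constant enlargement suffices for a polynomial-time algorithm to serve everyone in a feasible instance, unless P = NP (Theorem 12).

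The lower limit on $\lambda$ is large and has not been optimized, so the guarantees are asymptotic.

## II. Problem Formulation

### A. General Service Placement on a Network

*1) Input:* We use the notation of [1]. There are services $i\in S$ of size $s_i>0$, nodes $j\in V$ of capacity $c_j>0$, and users $k\in U$. User $k$ requires service $\xi_k$. Let $m=|V|$.

Nodes and users sit at vertices of a network with nonnegative link delays, which may depend on the direction. Service $i$ has processing time $\pi_{ij}\in[0,\infty]$ on node $j$, where $\infty$ means that it cannot run there. The *response time* of user $k$ at node $j$ is
$$\operatorname{dist}(k,j)+\pi_{\xi_kj}.$$
The reward $\hat r_k(j)\ge0$ is a nonincreasing function of the response time and vanishes at $\infty$. Each user has its own such function. Define
$$\beta:=\max\{s_i/c_j:\ \pi_{ij}<\infty\}.$$

Our algorithm also allows each service to have a different network. Except in Theorem 12, our lower bounds use one common network.

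*2) Objective:* A placement gives each service $i$ a set $X_i\subseteq V$. It is *feasible* if $\sum_{i:j\in X_i}s_i\le c_j$ for every $j$. We maximize $\sum_k\max_{j\in X_{\xi_k}}\hat r_k(j)$, where an empty maximum is zero.

### B. Converting to Set Constraints

We apply the conversion of [1]. Let $v_1>\dots>v_n$ be the positive values of $\hat r_k$, and put $v_{n+1}=0$. Replace $k$ by $n$ users. The $l$-th earns $v_l-v_{l+1}$ if its service is on some node $j$ with $\hat r_k(j)\ge v_l$. These amounts telescope, so every placement keeps its reward.

From now on, user $k$ has a reward $r_k>0$ and a set $W_k\subseteq V$. It is *served* if $X_{\xi_k}\cap W_k\ne\emptyset$. By monotonicity, $W_k$ consists of the nodes whose response time is at most some finite deadline.

### C. Sparse Instances

The algorithm uses only one property of the network, a form of linear shallow-cell complexity [6].

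**Definition 1.** An instance is *$(a,b)$-sparse*, where $a\ge1$ and $b\ge0$, if the following holds for every service $i$, every $Y\subseteq V$ and every integer $d\ge1$. The sets $W_k\cap Y$ with $\xi_k=i$ include at most $a|Y|d^b$ distinct nonempty sets of size at most $d$.

**Theorem 1.** *For every $h\ge3$ there is a constant $a_h$ such that an instance is $(a_h,h-1)$-sparse if the network of each service has no $K_h$ minor. Instances on planar networks or in the Euclidean plane are $(a_5,4)$-sparse.*

*Proof.* See Appendix A. ∎

**Outline:** Section III solves an LP and divides the users into light and heavy ones. Sections IV and V serve these two classes, and Section VI combines the results. Section VII gives the lower bounds. Sections VIII and IX discuss related work and conclude.

## III. Linear Programming Step

Fix an integer $\lambda\ge1$. We solve the relaxation of [1] with all capacities divided by $\lambda$:
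$$
\begin{aligned}
\hat R_\lambda:=\max\quad&\sum_k r_k\alpha_k\\
\text{s.t.}\quad&\alpha_k\le\sum_{j\in W_k}\omega_{\xi_kj}&&\forall k,\\
&\sum_i s_i\omega_{ij}\le c_j/\lambda&&\forall j,\\
&\omega_{ij}=0&&\text{if }\pi_{ij}=\infty,\\
&\alpha_k,\ \omega_{ij}\in[0,1].
\end{aligned}\tag{1}
$$
Every placement that is feasible for capacities $c_j/\lambda$ has reward at most $\hat R_\lambda$. We say that the instance has *headroom* $\lambda$ if $\hat R_\lambda=\sum_kr_k$.

Fix an optimal solution. User $k$ is *heavy* if $\alpha_k\ge0.95$, and *light* otherwise.

## IV. Single-Round Slot Allocation

Light users need only one round. We form slots as in Shmoys and Tardos [8] and fill them as in [1].

**Theorem 2.** *In deterministic polynomial time we can find a placement that earns at least $\sum_{k\text{ light}}r_k\alpha_k$ from the light users and has load at most $(\beta+4/\lambda)c_j$ on each node $j$.*

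*Proof.* At node $j$, lay intervals of lengths $4\omega_{ij}$ end to end, in nonincreasing order of $s_i$. Cut the result into unit slots. Independently, each slot draws at most one service, choosing $i$ with probability equal to its length in that slot.

The first slot uses at most $\beta c_j$. The service in any later slot is no larger than the average size in the preceding slot. The load is therefore at most $\beta c_j+4\sum_is_i\omega_{ij}$.

User $k$ is missed with probability at most $e^{-4\alpha_k}$. By concavity, $1-e^{-4x}\ge x$ on $[0,0.95]$, so the expected reward is large enough. Each conditional probability of missing a user is an explicit product. We can thus fill the slots one at a time without decreasing the conditional expected reward. ∎

## V. Slot Allocation with Repair (SAR)

In this section the instance is $(a,b)$-sparse, $\beta\le1/4$, and $\lambda\ge\lambda_0(a,b)$. Here $\lambda_0(a,b)$ is the least integer, at least $3\cdot10^6$, such that
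$$2a\lambda^{2b+3}\le e^{0.015\lambda}\qquad\text{for all }\lambda\ge\lambda_0.\tag{2}$$
For fixed $b$, we have $\lambda_0=O(\log 2a)$.

**Definition 2.** Let $L_t:=\lambda^{t+1}/4$ and $\tau_0:=0$. For $t\ge1$, let
$$\tau_t:=(0.95-0.06\cdot2^{-t})L_t,\qquad d_t:=\lfloor\tau_t\rfloor+1.$$
Let $T$ be the least positive integer with $0.06\cdot2^{-T}L_T>m$. Define also:

| | $\rho_t$ | $p_t$ | $y_t$ |
|---|---|---|---|
| $t=1$ | $0.24$ | $e^{-0.23\lambda}$ | $2^{\lceil0.31\lambda\rceil}$ |
| $t\ge2$ | $0.01\cdot2^{-t}$ | $e^{-4^{t+1}\lambda}$ | $2^{5\cdot4^t\lambda}$ |

**Procedure of SAR:** We begin with many tentative *copies* of services, far more than fit. User $k$ *sees* the copies of $\xi_k$ on the nodes of $W_k$. Each round keeps one copy out of every $\lambda$. A user who may see too few of the survivors asks for a permanent installation, called a *repair*. Round $t$ reserves a fraction $\rho_t$ of every node for repairs.

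**Algorithm 1: SAR**

1. Put $\lfloor L_T\omega_{ij}\rfloor$ copies of service $i$ on node $j$. Declare all heavy users *live*.
2. For $t=T,T-1,\dots,1$:
   - (a) Give each live user a *witness*, which is a set of $d_t$ copies that it sees, and an *anchor*, which is one of those copies (Theorem 4).
   - (b) On each node, sort the copies by nonincreasing size and group them into consecutive slots of $\lambda$ entries. Pad the last slot with blanks.
   - (c) Keep one entry of each slot (Theorem 6). A witness is *bad* if at most $\tau_{t-1}$ of its copies are kept.
   - (d) Each user with a bad witness stops being live and requests its service on the node of its anchor.
   - (e) If the distinct services requested on node $j$ have total size at most $\rho_tc_j$, install them. Otherwise node $j$ *overflows*, and its requests are dropped.
3. Install all remaining copies.

Initially a heavy user sees at least $0.95L_T-m>\tau_T$ copies. A user that is still live after round $t$ sees more than $\tau_{t-1}$ copies. Thus Step 2(a) always has $d_t$ copies available. Since $\tau_0=0$, every user that is live at the end is served. A heavy user can therefore be missed only if its request is dropped.

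### A. Copies and Slots

**Theorem 3.** *Whichever entries are kept, the copies on node $j$ have total size at most $(\lambda^t/4+\beta)c_j$ when $t$ rounds remain. The final load of SAR is at most $(0.495+\beta)c_j$.*

*Proof.* Let $\Lambda_t$ denote this total size. By (1), $\Lambda_T\le L_Tc_j/\lambda=\lambda^Tc_j/4$.

Let $z_1\ge z_2\ge\cdots$ be the sizes of the copies in round $t$. The largest entries of the slots are $z_1,z_{\lambda+1},z_{2\lambda+1},\dots$. Each of these, except the first, is at most the average of the $\lambda$ consecutive sizes ending with it. Hence
$$\Lambda_{t-1}\le z_1+\frac{\Lambda_t-z_1}{\lambda}\le\frac{\Lambda_t}{\lambda}+\Big(1-\frac1\lambda\Big)\beta c_j.$$
The first claim follows by induction. Step 3 installs at most $(1/4+\beta)c_j$, and repairs add at most $\sum_t\rho_tc_j\le0.245c_j$. ∎

### B. Witnesses and Anchors

The following peeling argument is from quasi-uniform sampling [5], [6].

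**Theorem 4.** *In round $t$, witnesses and anchors can be chosen in time polynomial in the numbers of copies and users, so that each copy anchors at most $ad_t^{\,b+1}$ distinct witnesses.*

*Proof.* Treat each service separately, and let $Y$ initially be the set of its copies. The *trace* of a live user is the part of $Y$ that it sees. A trace of size $d_t$ is determined by the intersection of $W_k$ with the nodes carrying $Y$, and this intersection has at most $d_t$ nodes. So there are at most $a|Y|d_t^{\,b}$ distinct traces of size $d_t$.

By averaging, some copy lies in at most $ad_t^{\,b+1}$ of them. Each user whose trace has size $d_t$ and contains this copy takes the trace as its witness and the copy as its anchor. Delete the copy from $Y$ and repeat. Every trace drops from size $d_t$ to size $d_t-1$ exactly once, so every live user receives a witness. ∎

### C. Probability Distribution for SAR

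For the analysis of round $t$, let each slot keep a uniformly random entry, independently of the other slots.

**Theorem 5.** *A witness is bad with probability at most $p_t$. Moreover,*
$$y_t\,p_t\,\lambda^t\,a\,d_t^{\,b+1}\le1.\tag{3}$$

*Proof.* The number of kept copies in a witness is a sum of independent indicators, one for each slot. Its mean exceeds $\tau_t/\lambda$.

For $t=1$, we have $\tau_1/\lambda=0.23\lambda$. A bad witness keeps no copy, which has probability at most $e^{-0.23\lambda}$.

For $t\ge2$, we have $\tau_t/\lambda\le L_{t-1}$ and $\tau_t/\lambda-\tau_{t-1}=0.06\cdot2^{-t}L_{t-1}$. The Chernoff bound gives probability at most
$$\exp\Big(-\tfrac12(0.06\cdot2^{-t})^2L_{t-1}\Big)=\exp\big(-0.00045(\lambda/4)^t\big)\le p_t,$$
where the last step uses $\lambda\ge3\cdot10^6$.

By Definition 2, $y_tp_t\le2e^{-0.015t\lambda}$ for every $t\ge1$. Also $d_t\le\lambda^{2t}$. The left side of (3) is thus at most $2a\big(\lambda^{2b+3}e^{-0.015\lambda}\big)^t$, which is at most $1$ by (2). ∎

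### D. Filling the Slots

We now fill the slots deterministically. The estimator for a node is a product of conditional expectations, with one factor for each service.

**Theorem 6.** *Given node weights $w_j\ge0$, the slots of round $t$ can be filled deterministically so that the overflowing nodes have total weight at most*
$$e^{-0.051\,t\lambda/\beta}\sum_jw_j.$$

*Proof.* Let $N_{ij}$ be the number of distinct bad witnesses of service $i$ anchored on node $j$. For services with copies on $j$, put $\sigma_{ij}:=s_i/(\beta c_j)\le1$. Given the choices $\mathcal H$ made so far, define
$$\Phi_j:=\prod_i\big(1+y_t\sigma_{ij}\,\mathbb E[N_{ij}\mid\mathcal H]\big),\qquad\Phi:=\sum_jw_j\Phi_j.$$
We process the slots one at a time and keep an entry that minimizes $\Phi$.

*Initial value.* Let $n_{ij}$ be the number of copies of $i$ on $j$. Theorems 4 and 5 give $\mathbb EN_{ij}\le n_{ij}ad_t^{\,b+1}p_t$. Theorem 3 gives $\sum_i\sigma_{ij}n_{ij}\le\lambda^t/\beta$. Using $1+x\le e^x$ and (3), we obtain $\Phi_j\le e^{1/\beta}$.

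*One step.* Fix $j$ and choose the entry of the next slot at random. Let $g_i$ be the resulting factor of service $i$ in $\Phi_j$. Its current value is $\mathbb Eg_i$.

The factor $g_i$ takes one common value $\bar g_i$ for all entries that are not copies of $i$. Keeping a copy of $i$ instead cannot create a bad witness of $i$. Hence $g_i=\bar g_i(1-Z_i)$, where $Z_i\in[0,1]$, and $Z_i=0$ unless the entry is a copy of $i$. At most one $Z_i$ is nonzero, so
$$\mathbb E\prod_ig_i=\Big(\prod_i\bar g_i\Big)\Big(1-\sum_i\mathbb EZ_i\Big)\le\prod_i\bar g_i(1-\mathbb EZ_i)=\prod_i\mathbb Eg_i.$$
No $\Phi_j$ increases in expectation. Therefore the best entry does not increase $\Phi$.

*Final value.* After all slots are filled, every service requested on $j$ has $N_{ij}\ge1$. For $\sigma\in[0,1]$, we have $1+y_t\sigma\ge(1+y_t)^\sigma\ge y_t^\sigma$. If $j$ overflows, the values $\sigma_{ij}$ of its requested services sum to more than $\rho_t/\beta$, and so $\Phi_j\ge y_t^{\rho_t/\beta}$.

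The overflowing nodes thus have weight at most $e^{(1-\rho_t\ln y_t)/\beta}\sum_jw_j$. Finally, $\rho_1\ln y_1\ge0.0515\lambda$, and $\rho_t\ln y_t\ge0.034\cdot2^t\lambda\ge0.068\,t\lambda$ for $t\ge2$. In both cases $\rho_t\ln y_t-1\ge0.051\,t\lambda$. ∎

## VI. Overall Algorithm

### A. Combining the Algorithms

We solve (1), run the algorithms of Sections IV and V, and output the union of their placements.

**Theorem 7.** *Consider an $(a,b)$-sparse instance with $\beta\le1/4$, and an integer $\lambda\ge\lambda_0(a,b)$. The algorithm returns a feasible placement with reward at least*
$$\big(1-e^{-\lambda/(20\beta)}\big)\hat R_\lambda.$$
*If $\lambda/\beta\ge20\ln m$, the reward is at least $\hat R_\lambda$. In that case, every user of an instance with headroom $\lambda$ is served.*

*Proof.* By Theorems 2 and 3, the load of node $j$ is at most $(0.495+2\beta+4/\lambda)c_j\le c_j$. The light users earn at least their share of $\hat R_\lambda$.

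If $\lambda/\beta\ge20\ln m$, use $w_j=1$ in every round. By Theorem 6, fewer than one node overflows. Every heavy user is then served.

Otherwise, let $w_j$ be the total reward of the live users anchored on $j$ in the current round. Dropped requests account for a fraction at most
$$\sum_{t\ge1}e^{-0.051t\lambda/\beta}\le e^{-\lambda/(20\beta)}$$
of $\sum_{k\text{ heavy}}r_k$. This sum is at least the heavy users' share of $\hat R_\lambda$. ∎

For services of arbitrary size, first set $\pi_{ij}=\infty$ whenever $s_i>c_j$. This preserves sparsity and the optimal reward $R$, and it makes $\beta\le1$.

**Theorem 8.** *Consider an $(a,b)$-sparse instance with $\beta\le1$, and an integer $\lambda\ge\lambda_0(a,b)$. With capacities $\lambda c_j$, the algorithm earns at least $\big(1-e^{-\lambda^2/(20\beta)}\big)\hat R_1$. If also $\lambda\ge\sqrt{20\beta\ln m}$, it earns at least $\hat R_1\ge R$.*

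*Proof.* The enlarged instance has size ratio $\beta/\lambda\le1/4$. Its LP (1) has the original capacities. Apply Theorem 7. ∎

By Theorem 1, an enlargement factor $O(1+\sqrt{\beta\log m})$ therefore suffices in the plane and on networks with a fixed excluded minor.

### B. Computational Complexity

Fix $a$ and $b$. If $\lambda$ exceeds $\lambda':=\lambda_0+\lceil5\ln m\rceil$, we round the same LP solution using $\lambda'$. That solution is still feasible, and $\lambda'/\beta\ge20\ln m$, so nothing is lost. We may thus assume $\lambda=O(1+\log m)$.

The minimality of $T$ gives $(\lambda/2)^{T-1}\le m$, and hence $\lambda^{T-1}\le m^2$. The number of copies and the bit length of every $y_t$ are therefore polynomial. The conditional probability that a witness is bad is a tail probability of a sum of independent indicators. Dynamic programming computes it exactly. The whole algorithm is deterministic and runs in polynomial time. It does not need an embedding of the network.

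## VII. Bad Examples and Hardness

### A. Trees and the Plane

The following construction extends a two-color hypergraph of Pálvölgyi [11] to nodes that hold many services.

**Theorem 9.** *For all integers $\lambda,\kappa\ge1$, there is an instance with headroom $\lambda$ in which no feasible placement serves every user. It has unit sizes, unit rewards, capacities $\kappa$, at most $256^{\lambda\kappa}$ nodes and at most $256^{\lambda\kappa}$ users. It can be realized on a tree, and also in the Euclidean plane.*

*Proof.* There are $2\kappa$ services. Take a complete rooted tree of depth $H=4\lambda$. Each internal vertex has one child edge for each $\kappa$-element set $P$ of services, and $P$ is the label of that edge. The internal vertices are the nodes. There are $\binom{2\kappa}{\kappa}^{H}\le256^{\lambda\kappa}$ leaves and fewer nodes.

Consider a leaf $z$ with ancestors $v_0,\dots,v_{H-1}$ and edge labels $P_0,\dots,P_{H-1}$. Each label contains half of the services, so some service $i$ lies in at least $2\lambda$ labels. Put one user at $z$, requiring $i$, with
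$$W_z=\{v_l:\ i\in P_l\}.$$
The solution $\omega\equiv1/(2\lambda)$ serves every user and has load $\kappa/\lambda$. So the instance has headroom $\lambda$.

Now take any feasible placement. At least $\kappa$ services are absent from each node. Starting at the root, always follow an edge whose label consists of absent services. The user at the leaf we reach is not served.

To realize these sets on the tree, give every link delay $1$. Set $\theta_i(\text{root})=1/2$. If $v$ has depth $l$ and $v'$ is its child with label $P$, set
$$\theta_i(v')=\begin{cases}\theta_i(v)+2^{-l-2},&i\in P,\\ \theta_i(v)-2^{-l-2},&i\notin P.\end{cases}$$
All these numbers lie in $(0,1)$. Each increment exceeds the sum of the later ones, so $\theta_i(v_l)\le\theta_i(z)$ exactly when $i\in P_l$.

Let $\pi_{iv}=\operatorname{depth}(v)+\theta_i(v)$, and give the user at $z$ the deadline $H+\theta_i(z)$. Its response time is $H+\theta_i(v_l)$ at $v_l$, and at least $H+2$ at any node that is not an ancestor. Its set is therefore $W_z$. Appendix B gives the realization in the plane. ∎

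Here $\beta=1/\kappa$, so every placement loses a fraction at least $e^{-5.6\lambda/\beta}$ of $\hat R_\lambda$, although $\lambda/\beta\ge(\ln m)/5.6$. Both parts of Theorem 7 are thus tight up to the constant $20$.

For Theorem 8, let $1/\beta$ be an integer and take $\kappa=\lambda/\beta$. Capacities $1/\beta$ serve everyone fractionally. Enlarging them by $\lambda\ge\sqrt{\beta\ln m/5.6}$ does not serve everyone integrally.

### B. Unrestricted Networks

**Theorem 10.** *For all integers $\lambda,\kappa\ge1$, there is an instance on a general network, with headroom $\lambda$ and $\beta=1/\kappa$, in which every feasible placement misses a fraction at least $16^{-\lambda}$ of the users.*

*Proof.* Take $4\lambda$ nodes of capacity $\kappa$ and $2\kappa$ unit-size services with zero processing times. For each service and each set $W$ of $2\lambda$ nodes, create a user with deadline $1$, joined to $W$ by unit links. There are at most $2\kappa\cdot16^\lambda$ users. Again $\omega\equiv1/(2\lambda)$ shows headroom $\lambda$.

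Suppose that service $i$ is absent from $z_i$ nodes. Feasibility gives $\sum_iz_i\ge4\lambda\kappa$. The number of missed users is
$$\sum_i\binom{z_i}{2\lambda}\ge\sum_i(z_i-2\lambda+1)\ge2\kappa.\qquad∎$$

### C. Computational Hardness

**Theorem 11.** *There is an absolute constant $c>0$ such that the following holds for every fixed integer $\kappa\ge1$. Deciding whether all users can be served is NP-complete for tree instances with unit sizes, $\beta=1/\kappa$, and headroom $\lambda$ satisfying $\lambda/\beta\ge c\ln m$.*

*Proof.* See Appendix C. ∎

**Theorem 12.** *Let each service have its own tree network. For every constant $\lambda\ge1$, it is NP-hard to distinguish instances in which a feasible placement serves all users from instances in which this is impossible even with capacities $\lambda c_j$.*

*Proof.* See Appendix D. ∎

## VIII. Related Work

The model, the LP, and the idea of following slot allocation with further rounds come from [1]. Placement combined with request scheduling is studied in [3], [4]. The latter uses independent rounding with capacity violations. Metric data placement [15] approximates total access cost, which does not ensure that individual deadlines are met.

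Geometry is well understood to help with a single service. There are approximation schemes for geometric maximum coverage with a cardinality bound [16] and for facility location on planar graphs [17]. Ratios above $1-e^{-1}$ for further geometric coverage problems are given in [18]. None of these problems has many services competing for each node.

The closest technique is the quasi-uniform sampling of Varadarajan [5] and Chan, Grant, Könemann and Sharpe [6]. Browne and Chang [7] apply it to balls in planar graphs. Repeated thinning, forced selections and Theorem 4 all come from this line of work, and Theorem 1 uses standard arguments from [7], [10]. That work bounds the probability that a node is selected. Our addition is to thin all services through shared slots. This makes the load of the copies deterministic and gives the exponent $\lambda/\beta$ for repairs. The function $\Phi$ is a pessimistic estimator in the sense of Raghavan [9].

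Our lower bounds are related to indecomposable coverings. The perturbation in Appendix B is in the spirit of Pach and Pálvölgyi [12]. The use of a minimal infeasible instance as a forcing gadget follows Kratochvíl, Savický and Tuza [13].

## IX. Conclusion

On planar and minor-free networks, with $\beta\le1/4$ and $\lambda$ above a constant, the worst-case loss from indivisible services is $e^{-\Theta(\lambda/\beta)}$. It vanishes once $\lambda/\beta$ reaches order $\log m$. A deterministic slot algorithm with local repairs attains both bounds.

Two questions remain open. Against the integral optimum, the best polynomial-time enlargement factor lies between the bounds of Theorems 12 and 8. Also, Theorem 9 relies on processing times that depend on the service, and a smaller factor may suffice without them.

## Appendix A: Proof of Theorem 1

We use two classical facts. By Mader's theorem, a $K_h$-minor-free graph on $n$ vertices has at most $\gamma_hn$ edges, for a constant $\gamma_h$. By the Sauer–Shelah lemma, a set family on $n$ points that shatters no $h$ points has at most $(n+1)^{h-1}$ members.

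Fix a service $i$ and ignore nodes with $\pi_{ij}=\infty$. For $Y\subseteq V$, let $D(Y)$ be the graph on $Y$ whose edges are the two-element sets $W_k\cap Y$ with $\xi_k=i$.

*The graph $D(Y)$ has no $K_h$ minor.* Move each $j\in Y$ to a new pendant vertex, reached by a one-way link of delay $\pi_{ij}$. This creates no $K_h$ minor, and response times become distances. Assign each vertex that can reach $Y$ to its nearest member of $Y$, breaking ties by a fixed order. A shortest path from a vertex to its assigned node stays in that node's cell, so the cells are connected.

Suppose that $W_k\cap Y=\{j,j'\}$, with $k$ located in the cell of $j$. Every vertex on a shortest path from $k$ to $j'$ is assigned to a node that is no farther from $k$ than $j'$ is. That node is $j$ or $j'$. The two cells are therefore adjacent, and $D(Y)$ is a minor of the extended network. In particular, no $h$ nodes are shattered.

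*Counting small sets.* The case $d=1$ is immediate, so let $d\ge2$. Define a graph $J$ on $Y$ by joining two nodes if they lie in a common set $W_k\cap Y$ of size at most $d$.

Given $Y'\subseteq Y$, form $Y''$ by keeping each node of $Y'$ independently with probability $1/d$. An edge of $J[Y']$ appears in $D(Y'')$ with probability at least $d^{-2}(1-1/d)^{d-2}\ge1/(ed^2)$. The expected number of edges of $D(Y'')$ is at most $\gamma_h|Y'|/d$. Hence $J[Y']$ has at most $e\gamma_hd|Y'|$ edges.

We can thus order $Y$ so that each node has at most $2e\gamma_hd$ later neighbors in $J$. Each set being counted lies within its first node and that node's later neighbors. By Sauer–Shelah, there are at most $|Y|(2e\gamma_hd+2)^{h-1}$ such sets, as required.

Planar graphs have no $K_5$ minor. In the Euclidean plane, draw every segment from a user to a node and subdivide at all intersections. The resulting planar network preserves all user-to-node distances. ∎

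## Appendix B: Theorem 9 in the Plane

We put all nodes on the horizontal axis. A user at a point $u$ off the axis, with deadline $D$, has the *profile*
$$g(x)=D-\|(x,0)-u\|.$$
A node at $(x,0)$ meets the deadline exactly when its processing time is at most $g(x)$.

To *slide* a profile toward $x_0$, move $u$ a small distance $s>0$ toward $(x_0,0)$ and reduce $D$ by $s$. This preserves $g(x_0)$. By the strict triangle inequality, it strictly lowers $g(x)$ at every other $x$, and by at most $2s$.

We prove the following by induction on the height of a vertex $v$. Let an open interval $I$, profiles $g_1,\dots,g_{2\kappa}$ and $\varepsilon>0$ be given. Then we can place the nodes $j$ of the subtree of $v$ at distinct points $x_j\in I$, and choose processing times and a profile $g_{i,z}$ for every service $i$ and leaf $z$ of the subtree, so that:

1. $|\pi_{ij}-g_i(x_j)|<\varepsilon$ and $\sup_x|g_{i,z}(x)-g_i(x)|<\varepsilon$;
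2. $\pi_{ij}\le g_{i,z}(x_j)$ exactly when $j$ is an ancestor of $z$ and $i$ belongs to the label leaving $j$ toward $z$.

For a leaf, take $g_{i,z}=g_i$. For an internal vertex $v$, choose distinct points in $I$: a point $x_v$, and a point $x_P$ for each child label $P$. Set $\pi_{iv}=g_i(x_v)$.

Obtain $g_{i,P}$ by sliding $g_i$ toward $x_P$ and then adding a constant $\delta_i>0$. First choose the slides for labels $P\not\ni i$. Next choose $\delta_i$ smaller than each of their drops at $x_v$. Finally, choose the slides for $P\ni i$ so that their drops at $x_v$ are smaller than $\delta_i$. The total change of each profile can be kept below $\varepsilon/2$. We obtain
$$g_{i,P}(x_v)>\pi_{iv}\ \text{ if }i\in P,\qquad g_{i,P}(x_v)<\pi_{iv}\ \text{ if }i\notin P,$$
$$g_{i,P}(x_P)>g_{i,P'}(x_P)\ \text{ for }P'\ne P.$$

Apply the induction to child $P$, using the profiles $g_{i,P}$, a sufficiently short interval around $x_P$, and a sufficiently small tolerance. The finitely many strict inequalities above persist. The first two give property 2 for node $v$. The third ensures that no node below $P$ meets the deadline of a leaf below $P'$. This completes the induction.

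At the root, start with $\varepsilon<1$ and profiles that are at least $1$ on $I$. All processing times are then nonnegative. The user at leaf $z$, which requires service $i$, takes the location and deadline of $g_{i,z}$. ∎

## Appendix C: Proof of Theorem 11

Membership in NP is clear. We reduce from vertex cover. Let the graph have $N\ge2$ vertices and edges in total, let $q$ be the target size, and put $\lambda=\lceil\log_2N\rceil$.

*Base instance.* Take a star with unit links and zero processing times. Its center has capacity $q+\kappa$. Each graph vertex is a service. Each graph edge $uv$ gives a leaf node of capacity $1+\kappa$ with two users of deadline $1$, requiring $u$ and $v$. Every node also has $\kappa$ users of deadline $0$, each requiring its own private service. All users can be served exactly when the graph has a vertex cover of size at most $q$.

*Two operations.* First, we can add a new node to one set $W_k$ without changing any other set. Attach a link at the location of $k$, with delay $D$ larger than every current deadline. Move $k$ to its far end and increase its deadline by $D$. Put the new node there, with processing time zero for $\xi_k$.

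Second, two tree instances with disjoint services can be glued at one node, using infinite processing times for all new service–node pairs. Both operations produce trees.

*Blocked nodes.* Delete users from the instance of Theorem 9 until it is minimal among instances in which not everyone can be served. Add a new node $v$ to the set of one remaining user $k$. Serving everyone now requires $\xi_k$ on $v$, and is possible with nothing else on $v$. The fractional solution does not use $v$.

Glue $\kappa$ disjoint copies of this gadget at $v$, and give $v$ capacity $\kappa$. We call $v$ *blocked*, since serving all gadget users fills it.

*Reduction.* Add $\lambda$ new blocked nodes to the set of every base user. They cannot help that user in a placement that serves everyone, so the answer is unchanged. Fractionally, the user is served by putting $1/\lambda$ of its service on each of them. The instance therefore has headroom $\lambda$, and $\beta=1/\kappa$.

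Its size is $\operatorname{poly}(N,\lambda,\kappa)\cdot256^{\lambda\kappa}=2^{O(\lambda\kappa)}$. This is polynomial in $N$ for fixed $\kappa$, and it gives $\lambda/\beta\ge c\ln m$ for an absolute constant $c>0$. ∎

## Appendix D: Proof of Theorem 12

We use the following case of a theorem of Guruswami and Lee [14]. For every fixed $q\ge2$, it is NP-hard to distinguish between two kinds of $q^2$-uniform hypergraphs:

- (i) some $q$-coloring uses every color at least $q-1$ times in every edge;
- (ii) every $q$-coloring has a monochromatic edge.

Choose $q>2\lambda$ and delete isolated vertices. Each vertex becomes a unit-size service.

We define nodes and *chains* together. Every service has one empty chain of length $0$. For $l=1,\dots,q$, create a node of level $l$ for each edge $E$ and each choice of a chain of length $l-1$ for every $i\in E$. Appending this node to the chosen chain of $i$ gives a chain of $i$ of length $l$. Every node has capacity $2q$. Each chain of $i$ of length $q$ is the set of a user requiring $i$. The construction has polynomial size for fixed $q$.

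The chains of a service form a tree under extension, which we use as its network, with unit links. Place each node at the chain that it ends, with processing time equal to its level. All other nodes have infinite processing time for this service. Users sit at the leaves with deadline $q$. As in Theorem 9, this realizes the required sets.

In case (i), install each service on those of its nodes whose level equals its color. Every user is served, and every load is at most $q^2-(q-1)^2<2q$.

In case (ii), suppose that a placement with all loads below $q^2$ serves everyone. Give service $i$ the color $l$ if its longest chain with no node hosting $i$ has length $l-1$. Since all users are served, $1\le l\le q$. Take a monochromatic edge $E$ of color $l$, and the level-$l$ node formed from these longest chains. Some $i\in E$ is absent from this node. Its chain can then be extended, a contradiction.

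So some load is at least $q^2>2q\lambda$ in case (ii). ∎
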